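# Detection limits for the volatility persistence of non-stationary illiquid assets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The powers correlations of illiquid returns can be made robust to a time-varying zero return probability and to a piecewise Lipschitz variance. This paper determines how much volatility persistence can be detected by any test with this robustness. The log-volatility is the sum of a stationary Gaussian process with convex autocovariance and a Gaussian random walk. It has bounded variance, and is independent of the innovations and of the zeros. The $n$ probabilities of a non-zero return have a common order $p$, with $N=np\to\infty$. Detection is governed by one index, which involves the log-volatility variogram only up to the horizon $nN^{-2/5}$. If the index diverges, an explicit test is consistent, and its level holds for every pattern of zeros. If the index vanishes and the innovations are symmetric with a smooth density, no test has asymptotically more power than size. For fixed $p$, the smallest detectable variance of a stationary log-volatility is of order $n^{-4/5}$, while the robust powers correlations at fixed lags are blind below $n^{-1/2}$. For the Gaussian IGARCH model without intercept, the detection boundary for the ARCH coefficient is $n^{-1/2}N^{-1/5}$. It is $(nN)^{-1/2}$ when the variance is known to be constant.

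**Keywords:** Detection boundary; IGARCH; Illiquid assets; Long memory; Time-varying variance.

## 1 Introduction

Slowly decaying correlations of the powers of returns are usually read as evidence of persistent volatility. A deterministic change in the variance produces the same pattern, see Mikosch and Stărică (2004). Patilea and Raïssi (2021), PR hereafter, showed that a change in the probability of a zero return produces it too. They proposed two corrections. The RP autocorrelations are robust to a time-varying probability, and the RPV autocorrelations are also robust to a piecewise Lipschitz variance. PR expect the second correction to cost power, since it may absorb part of the volatility clustering. With these tools, they find little persistence in most of the Chilean stocks they study.

Such a finding raises the question of what a robust test is able to see. Persistence could be missed because the statistics are inefficient, or because the returns cannot be distinguished from those of the null model. In this paper the two explanations are separated. We give a lower bound for all tests, together with a test that attains it in rate.

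For the Gaussian log-volatilities described in Section 2, and under a smoothness condition on the innovations for the lower bound, the answer is the following. Let $V$ be the variogram of the log-volatility, and let $N=np$ be the order of the number of non-zero returns. Persistence is detectable when
$$np^2\sum_{h=1}^{H}\{V(H)-V(h)\}^2$$
diverges, and undetectable when it vanishes. Here $H=n$ for the null hypothesis of the RP tools, and $H\asymp nN^{-2/5}$ for that of the RPV tools. Robustness to the zero return probability therefore costs nothing in rate, however irregular this probability is. Robustness to the variance shortens the horizon by the factor $N^{2/5}$.

Many tests separate volatility dynamics from deterministic changes. See Patilea and Raïssi (2014) and Chronopoulos, Giraitis and Kapetanios (2022) for ARCH effects, and Künsch (1986), Berkes et al. (2006) and Qu (2011) for long memory. These papers establish validity and consistency, but do not bound the power of all robust tests. With a constant variance and no zeros, our rates have classical counterparts, see Nyblom and Mäkeläinen (1983) for random walks and Guay, Guerre and Lazarová (2013) for many small correlations. The quantity $N^{2/5}$ is the familiar number of bins for testing a Lipschitz signal, see Ingster and Suslina (2003), and Carpentier (2015) for a smoothness null. Bounded coefficients that imitate Gaussian ones were used for variance estimation by Wang et al. (2008). To our knowledge, the general criterion above and the IGARCH boundary under a time-varying variance are new. The main difficulty is to imitate a Gaussian process by a Lipschitz function, at irregular dates and in non-Gaussian noise, without losing a logarithm.

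The paper is organized as follows. Section 2 presents the framework and a limitation of the powers correlations. The lower bound and the test are given in Section 3. Section 4 treats autoregressive, long memory and IGARCH volatilities, and Section 5 concludes. The proofs follow the references.

## 2 The framework of the study and a limitation of the powers correlations

We observe $r_t=a_t\sigma_t\eta_t$ for $t=1,\dots,n$, where $a_t\in\{0,1\}$ and $\sigma_t>0$. Let $g_t=P(a_t=1)$. The set $T=\{t:a_t=1\}$ is called the calendar. The distributions may depend on $n$.

**Assumption 1** (Innovations and zero return indicators). *The pairs $(\eta_t,a_t)$ are independent. The law of $\eta_t$ given $a_t=1$ does not depend on $t$. Under this law, $\eta_t\neq0$ and $\xi_t=\log|\eta_t|$ has a finite variance.*

As in PR, $a_t$ and $\eta_t$ may be dependent. No normalization of $\eta_t$ is imposed, since constants can be moved into $\sigma_t$.

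**Assumption 2** (Degree of illiquidity). *For a constant $c_0>0$ and some $p=p_n\le1$, we have $c_0p\le g_t\le p$ for all $t$, and $N:=np\to\infty$.*

No smoothness of $g_t$ is required, and $p$ may tend to zero.

### 2.1 Deterministic variance

The null class $\mathcal H(L,J,M)$ contains the models that satisfy Assumption 1, with $\mathrm{Var}(\xi_t\mid a_t=1)\le M$ and $\sigma_t=v(t/n)$. The function $\log v$ is $L$-Lipschitz on each of at most $J+1$ intervals that partition $(0,1]$. We distinguish two cases, each with its own horizon $H$.

- **RP case.** The variance is constant, that is $L=J=0$. We set $H=n$.
- **RPV case.** The constants $L>0$ and $J\geq0$ are fixed. We set $H=\lceil nN^{-2/5}\rceil$.

### 2.2 Persistent stochastic volatility

Under the alternative,
$$\sigma_t=v(t/n)\exp(X_t).\tag{1}$$

**Assumption 3** (Log-volatility). *The process $(X_t)$ is centered Gaussian, independent of $(\eta_t,a_t)_t$, with*
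$$\mathrm{Cov}(X_s,X_t)=\gamma(|s-t|)+\varsigma^2\min(s,t).$$
*The sequence $\gamma=\gamma_n$ is non-negative, non-increasing and convex on $\{0,1,\dots\}$, and $\gamma_n(0)+n\varsigma_n^2$ is bounded in $n$.*

This covers the AR(1) processes with positive coefficient, their superpositions, the ARFIMA$(0,d,0)$ processes with $0<d<1/2$, and random walks. The variogram
$$V(h)=\tfrac12E(X_{t+h}-X_t)^2=\gamma(0)-\gamma(h)+\varsigma^2h/2$$
is non-decreasing and concave. We define the detection index
$$I_n=np^2\sum_{h=1}^{H}\{V(H)-V(h)\}^2.\tag{2}$$

The RPV statistics of PR, with known centering, are built from
$$\hat\gamma^{(\delta)}_{ns,\sigma}(h)=n^{-1}\sum_{t=h+1}^n\{|r_t|^\delta-E|r_t|^\delta\}\{|r_{t-h}|^\delta-E|r_{t-h}|^\delta\}.$$
The next proposition shows that they cannot exploit persistence at a fixed number of lags.

**Proposition 2.1.** *Let $\delta>0$, and let Assumptions 1 and 3 hold, with $\varsigma=0$ and $\sqrt n\,\gamma_n(0)\to0$. Suppose that $v$ and $E(|\eta_t|^{2\delta}\mid a_t=1)$ are bounded. Then for each fixed $h\ge1$, $\hat\gamma^{(\delta)}_{ns,\sigma}(h)$ differs by $o_p(n^{-1/2})$ from its value when $X\equiv0$. For $h=0$ the difference is $o_p(1)$.*

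In the setting of Proposition 3.4 of PR, these autocorrelations thus keep their null limit law whenever $\mathrm{Var}(X_t)=o(n^{-1/2})$, however persistent $X$ is.

## 3 Detection limits

### 3.1 A lower bound for all tests

**Assumption 4** (Smooth innovations). *Given $a_t=1$, the law of $\eta_t$ is symmetric and does not depend on $n$. Moreover, $\xi_t$ has a positive, twice continuously differentiable density $q$, with $\int (q')^2/q<\infty$ and $\int (q'')^2/q<\infty$.*

The Gaussian and Student laws satisfy this assumption. We write $E_{v,X}$ for the expectation under (1).

**Proposition 3.1.** *Suppose that Assumptions 1 to 4 hold and that $I_n\to0$. Fix a variance function $v_0$. Take $L=0$ in the RP case, and any $L>0$ in the RPV case. Then for every sequence of tests $\phi_n$,*
$$E_{v_0,X}\,\phi_n\le\sup E\,\phi_n+o(1).$$
*The supremum is over the null models with the same $(g_t)$, with $v=v_0e^{f}$ for an $L$-Lipschitz function $f$, and with innovations $\eta_te^{\lambda Z_t}$. Here $\lambda^2\le\gamma_n(0)$, and the $Z_t$ are independent standard normal variables.*

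Take $v_0\equiv1$ and $M\geq\mathrm{Var}(\xi_t\mid a_t=1)+\sup_n\gamma_n(0)$. Then a test with asymptotic level $\alpha$ on $\mathcal H(L,0,M)$ has asymptotic power at most $\alpha$. The test may use the true $g_t$ and $V$, and the null models involved have no breaks.

PR establish validity for each fixed variance function, rather than uniformly. The following result shows that this weaker requirement does not help for a typical variance function. Let Lip be the Banach space of Lipschitz functions on $[0,1]$, with norm $|f(0)|$ plus the Lipschitz constant.

**Proposition 3.2.** *Consider the RPV case of Proposition 3.1, and suppose in addition that $\gamma_n(0)\to0$ and $NV(H)^2\to0$. Keep $(g_t)$ and the innovation law as given. Let $\phi_n$ satisfy $\limsup_nE_{v,0}\phi_n\le\alpha$ for each fixed $v$ with $\log v\in\mathrm{Lip}$. Then $\limsup_nE_{v,X}\phi_n\le\alpha$ for all $\log v$ in a dense $G_\delta$ subset of $\mathrm{Lip}$.*

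### 3.2 A test that attains the bound

We work conditionally on the calendar, with $Y_t=\log|r_t|$ for $t\in T$. Let $\ell=\lfloor H/3\rfloor$, and form $K=\lfloor n/(3\ell)\rfloor$ consecutive blocks of $3\ell$ dates. Let $T_k$ be the part of $T$ in block $k$, and $n_k$ its size.

For $s,t\in T_k$, put $A_{st}=-V(|s-t|)$. If $n_k\ge4$, define $W^k_{ss}=0$ and
$$W^k_{st}=A_{st}-\frac{A_{s\cdot}+A_{t\cdot}}{n_k-2}+\frac{A_{\cdot\cdot}}{(n_k-1)(n_k-2)},\qquad s\ne t,\tag{3}$$
where a dot denotes summation over $T_k$. Otherwise set $W^k=0$. This is the $\mathcal U$-centering of Székely and Rizzo (2014). The diagonal and the row sums of $W^k$ vanish, which removes the innovation variance and the local level of $\log v$. Nothing has to be estimated.

To handle breaks, form $R=\min(K,\lceil I_n^{1/2}\rceil)$ groups of $\lfloor K/R\rfloor$ consecutive blocks. For group $i$, let
$$Q_i=\sum_{k}\sum_{s,t\in T_k}W^k_{st}Y_sY_t,\qquad w_i^2=\sum_k\|W^k\|_F^2,$$
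where $k$ runs over the group and $\|\cdot\|_F$ is the Frobenius norm. Set $z=I_n^{1/8}$. Set $b=0$ in the RP case, and $b=(H/n)^2(\sum_{k=1}^Kn_k^2)^{1/2}$ in the RPV case. Group $i$ is *flagged* if $|Q_i|>z(1+b)w_i$. The test rejects when at least half of the groups are flagged. It depends on $V$ and $p$, but not on $L$, $J$ or $M$.

**Proposition 3.3.** *Suppose that $I_n>0$.*

*(i) For every model in $\mathcal H(L,J,M)$ and every calendar,*
$$P(\text{rejection}\mid T)\le 2J/R+4(L^2+M)^2/z^2.$$

*(ii) Suppose that Assumptions 1 to 3 hold and that $I_n\to\infty$. Then this bound tends to zero, and the power under (1) tends to one. The convergence is uniform over the functions $v$ and the innovation laws admitted in $\mathcal H(L,J,M)$.*

In the following, a *detection boundary* is an order of magnitude below which Proposition 3.1 applies and above which Proposition 3.3 applies.

## 4 Illustrations

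Assumptions 1 to 4 are in force in the two examples.

**Example 4.1** (Autoregressive volatility). Let $\varsigma=0$ and $\gamma(h)=s^2e^{-h/\tau}$, with $\tau\ge1$. The sum in (2) is of order $s^4\tau$ if $\tau\le H$, and of order $s^4H^3/\tau^2$ otherwise. The detection boundary is
$$s^2\asymp\frac1{p\sqrt{n\tau}}\,\max\Big(1,\frac\tau H\Big)^{3/2}.$$
Robustness to the variance is thus free in rate as long as $\tau=O(nN^{-2/5})$. For larger $\tau\le n$, it multiplies the boundary by $(\tau N^{2/5}/n)^{3/2}$. This quantifies the loss of power that PR anticipated, and shows that no test avoids it.

In the RPV case, the boundary is smallest at $\tau\asymp H$, where it equals $N^{-4/5}$. No stationary process in Assumption 3 does better, because $I_n\le2N^{8/5}\gamma(0)^2$ when $\varsigma=0$. For fixed $p$, the order $n^{-1/2}$ of Proposition 2.1 can therefore be improved to $n^{-4/5}$, and no further.

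**Example 4.2** (Long memory). Let $\varsigma=0$, and let $\gamma$ be fixed with $\gamma(h)\sim Ch^{2d-1}$, as in the model of Breidt, Crato and de Lima (1998). The sum in (2) is of order $1$, $\log H$ or $H^{4d-1}$, according as $d<1/4$, $d=1/4$ or $d>1/4$. The detection boundary for the number $N$ of non-zero returns is as follows.

| | $0<d<1/4$ | $d=1/4$ | $1/4<d<1/2$ |
|---|---|---|---|
| RP case | $n^{1/2}$ | $(n/\log n)^{1/2}$ | $n^{1-2d}$ |
| RPV case | $n^{1/2}$ | $(n/\log n)^{1/2}$ | $n^{5(1-2d)/(6-4d)}$ |

For $d\ge1/4$, detection is possible even when the sample contains, with probability tending to one, no two consecutive non-zero returns.

We turn to the IGARCH effects, which motivated PR. Let the $\eta_t$ be independent standard normal variables, independent of $(a_t)$, and let
$$\sigma_t=v(t/n)h_t,\qquad h_{t+1}^2=(1-\theta)h_t^2+\theta h_t^2\eta_t^2,\qquad h_1=1,\tag{4}$$
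with $\theta=\theta_n\in(0,1)$. Here the volatility is driven by the innovations themselves, including those of the zero return days.

**Proposition 4.1.** *Suppose that Assumptions 1 and 2 hold, that $n\theta^2\to0$, and that $N\theta^2\log^2n\to0$. Then the conclusions of Propositions 3.1 and 3.3(ii) hold for the alternative (4), with $\gamma=0$ and $\varsigma\sim\theta/\sqrt2$. The detection boundaries are*
$$\theta\asymp(nN)^{-1/2}\ \text{ in the RP case},\qquad\theta\asymp n^{-1/2}N^{-1/5}\ \text{ in the RPV case}.$$

Both boundaries satisfy the two conditions on $\theta$. For fixed $p$ they are $n^{-1}$ and $n^{-7/10}$. The proof shows that (4) is close in total variation to a stochastic volatility model. This does not conflict with the non-equivalence theorem of Wang (2002), which concerns the regime $n\theta^2\asymp1$.

## 5 Conclusion

For the volatility models studied here, two facts emerge about the robust analysis of illiquid assets.

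- The powers correlations at fixed lags can miss persistence that is detectable by a polynomial margin. The gain is obtained by pooling lags, and it requires no smoothness of the zero return probability.
- Some persistence is out of reach of every robust test. Once a Lipschitz variance is allowed, detectability is decided by the variogram at lags up to $nN^{-2/5}$.

Our results concern rates, and the power when $I_n$ stays bounded away from zero and infinity is not determined. The test is tuned to a given variogram. Zeros driven by $X_t$ are not covered, and the lower bound excludes innovations that are sharply truncated given $a_t=1$.

## References

Berkes, I., Horváth, L., Kokoszka, P., and Shao, Q.-M. (2006) On discriminating between long-range dependence and changes in mean. *Annals of Statistics* 34, 1140–1165.

Breidt, F.J., Crato, N., and de Lima, P. (1998) The detection and estimation of long memory in stochastic volatility. *Journal of Econometrics* 83, 325–348.

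Carbery, A., and Wright, J. (2001) Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8, 233–248.

Carpentier, A. (2015) Testing the regularity of a smooth signal. *Bernoulli* 21, 465–488.

Chronopoulos, I., Giraitis, L., and Kapetanios, G. (2022) Choosing between persistent and stationary volatility. *Annals of Statistics* 50, 3466–3483.

Guay, A., Guerre, E., and Lazarová, Š. (2013) Robust adaptive rate-optimal testing for the white noise hypothesis. *Journal of Econometrics* 176, 134–145.

Ingster, Yu.I., and Suslina, I.A. (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Künsch, H. (1986) Discrimination between monotonic trends and long-range dependence. *Journal of Applied Probability* 23, 1025–1030.

Mikosch, T., and Stărică, C. (2004) Nonstationarities in financial time series, the long-range dependence, and the IGARCH effects. *Review of Economics and Statistics* 86, 378–390.

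Nourdin, I., and Peccati, G. (2012) *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

Nyblom, J., and Mäkeläinen, T. (1983) Comparisons of tests for the presence of random walk coefficients in a simple linear model. *Journal of the American Statistical Association* 78, 856–864.

Patilea, V., and Raïssi, H. (2014) Testing second order dynamics for autoregressive processes in presence of time-varying variance. *Journal of the American Statistical Association* 109, 1099–1111.

Patilea, V., and Raïssi, H. (2021) Powers correlation analysis of non-stationary illiquid assets. arXiv:2104.04472.

Qu, Z. (2011) A test against spurious long memory. *Journal of Business and Economic Statistics* 29, 423–438.

Sakhanenko, A.I. (1984) Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. *Trudy Instituta Matematiki (Novosibirsk)* 3, 4–49.

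Shephard, N. (1994) Local scale models: state space alternative to integrated GARCH processes. *Journal of Econometrics* 60, 181–202.

Székely, G.J., and Rizzo, M.L. (2014) Partial distance correlation with methods for dissimilarities. *Annals of Statistics* 42, 2382–2412.

Wang, L., Brown, L.D., Cai, T.T., and Levine, M. (2008) Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics* 36, 646–664.

Wang, Y. (2002) Asymptotic nonequivalence of GARCH models and diffusions. *Annals of Statistics* 30, 754–783.

## Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$, and $\|\cdot\|$ is the Euclidean or operator norm. Under Assumption 1, the variables $(\xi_t)_{t\in T}$ are iid given $T$. In both cases $H\to\infty$, $pH\ge N^{3/5}$ and $n/H\le N^{2/5}$ for large $n$.

Let $S(k)=\sum_{h=1}^k\{V(k)-V(h)\}^2$ and $D_k=V(k)-V(k-1)$. The sequence $S$ is non-decreasing. By concavity, $V(k)-V(h)\ge D_k(k-h)$ for $h\le k$, and $V(2k)-V(k)\le kD_k$. Hence, for $k\ge2$,
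$$S(k)\ge D_k^2k^3/8,\qquad S(2k)\le2S(k)+3D_k^2k^3\le26\,S(k).\tag{5}$$
With $D=D_H$, the first inequality gives
$$np^2H^3D^2\le8I_n.\tag{6}$$

### Proof of Proposition 2.1

Let $\mu_t$ be the mean of $a_t|v(t/n)\eta_t|^\delta$, and let $e_t$ be this variable minus $\mu_t$. Put $U_t=e^{\delta X_t}-1$. Then $|r_t|^\delta-E|r_t|^\delta=e_t+u_t$, where
$$u_t=U_te_t+\mu_t(U_t-EU_t),\qquad Eu_t^2\le C\gamma(0).$$
By the Cauchy–Schwarz inequality, $\sum u_tu_{t-h}=O_p(n\gamma(0))=o_p(\sqrt n)$. The same inequality settles the case $h=0$.

For $h\ge1$, each of $\sum e_tu_{t-h}$, $\sum U_te_te_{t-h}$ and $\sum\mu_t(U_t-EU_t)e_{t-h}$ is a sum of martingale differences given $X$. Their second moments are $O(n\gamma(0))=o(n)$. ∎

### Proof of Proposition 3.1

In all the models involved, the calendar has the same law and the signs of the non-zero returns are independent fair coins. We may also subtract $\log v_0$. It therefore suffices to compare the laws of $(Y_t)_{t\in T}$ given $T$.

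Call the intervals $[iH,(i+1)H)$ cells. By Chernoff's inequality, with probability tending to one, no cell contains more than $2pH$ dates of $T$. We fix such a calendar. Then
$$\text{an interval of length }x\ge H\text{ contains at most }6px\text{ dates of }T.\tag{7}$$

*Step 1: a smoothing inequality.* Let $\varphi$ be a smooth, compactly supported function on $\mathbb R^T$ with $|\varphi|\le1$. Let a random vector $\mathbf x$ and a random matrix $\mathbf M$ be jointly independent of $\xi=(\xi_t)_{t\in T}$. We claim that
$$\Big|E\sum_{s,t}\mathbf M_{st}\,\partial_s\partial_t\varphi(\mathbf x+\xi)\Big|\le C\,E\|\mathbf M\|_F.\tag{8}$$
Integrating twice by parts in $\xi$ turns the expectation into $E\{\varphi(\mathbf x+\xi)\sum\mathbf M_{st}\Theta_{st}\}$, where
$$\Theta_{ss}=\frac{q''}q(\xi_s),\qquad\Theta_{st}=\frac{q'}q(\xi_s)\frac{q'}q(\xi_t)\quad(s\ne t).$$
Assumption 4 implies $\int q'=\int q''=0$. Hence the $\Theta_{st}$ are centered, have bounded variances, and are uncorrelated for distinct unordered pairs $\{s,t\}$. The Cauchy–Schwarz inequality, given $(\mathbf x,\mathbf M)$, proves (8).

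Now let $\mathbf x^0$ and $\mathbf x^1$ be independent centered Gaussian vectors whose covariance matrices differ by $\Delta$. Along the path $\sqrt{1-\lambda}\,\mathbf x^0+\sqrt\lambda\,\mathbf x^1$, the derivative of $E\varphi(\cdot+\xi)$ is the expectation in (8) with $\mathbf M=\Delta/2$. Taking the supremum over $\varphi$ gives
$$d_{TV}(\mathbf x^0+\xi,\ \mathbf x^1+\xi)\le C\|\Delta\|_F.\tag{9}$$

*Step 2: short and long components.* By convexity,
$$\gamma(h)=\gamma(\infty)+\sum_{l\ge1}\mu_l\,(l-h)_+,\qquad\mu_l\ge0.$$
Each function $(l-|h|)_+$ is an autocovariance on $\mathbb R$. Let $\gamma_0$ be the sum of the terms with $l<H$. It vanishes for $h\ge H$, and $0\le\gamma_0(h)\le V(H)-V(h)$ for $h\le H$.

The remaining terms, together with $\varsigma^2\min(s,t)$, form the covariance $\Gamma(s,t)$ of a Gaussian process $\Lambda$ on $[0,\infty)$. We have $D=\sum_{l\ge H}\mu_l+\varsigma^2/2$. The function $\Gamma(\cdot,t)$ is piecewise linear, with second derivative $\nu(\cdot-t)$, where
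$$\nu=\sum_{l\ge H}\mu_l(\delta_l+\delta_{-l})-2D\delta_0,\qquad|\nu|(\mathbb R)\le4D.$$
For a compactly supported step function $u$, it follows that
$$\mathrm{Var}\int u\,d\Lambda=-\iint u(x)u(x+y)\,dx\,\nu(dy)\le4D\int u^2.\tag{10}$$

*Step 3: removing the fluctuations below the horizon.* In the RP case, let $G\equiv\Lambda(0)$. In the RPV case, let $G=\Pi\Lambda$, where $\Pi$ is linear interpolation at the multiples of $H$. We compare $X$ with $G+\gamma_0(0)^{1/2}Z$ on $T$. The difference of the covariance matrices is $\Delta_1+\Delta_2$, where $\Delta_1$ is the off-diagonal part of $(\gamma_0(|s-t|))_{s,t}$ and $\Delta_2=\Gamma-\mathrm{Cov}(G)$.

Averaging over all calendars gives $E\|\Delta_1\|_F^2\le2I_n$.

In the RP case, the entries of $\Delta_2$ are at most $2Dn$ in absolute value. Then (6) gives $\|\Delta_2\|_F^2\le CI_n$.

In the RPV case, we use that $|F-\Pi F|\le(H/4)|F''|(\text{cell})$ on each cell, for a piecewise linear function $F$. Let $s$ lie in cell $i$ and $t$ in cell $i'$. Interpolating in one variable at a time, we obtain
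$$|\Delta_2(s,t)|\le(H/2)\,\bar\nu_{i-i'},\qquad\bar\nu_m=|\nu|\big([(m-1)H,(m+1)H]\big).$$
Since $\sum_m\bar\nu_m\le12D$, inequality (6) yields
$$\|\Delta_2\|_F^2\le C(n/H)(pH)^2(HD)^2\le CI_n.$$

By (9), the replacement costs at most $CI_n^{1/2}$ in total variation, on average over the calendars considered. In the RP case the proof is complete, because given $G$ the new model is a null model.

*Step 4: a Lipschitz version of $G$.* In the RPV case, the slopes of $G$ are small but Gaussian, so their maximum may be large. We truncate them scale by scale.

Let $H_j=2^jH$, and let $j^*$ be the first index with $H_{j^*}\ge n$. For $0\le j<j^*$, cut $[0,H_{j^*}]$ into $K_j\le n/H_j$ intervals of length $2H_j$. Let $\psi_{jk}$ be the tent of height one on the $k$th interval. Let $\zeta_{jk}$ be the value of $\Lambda$ at its midpoint, minus the average of the values at its endpoints. The Schauder expansion of $G$ reads
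$$G=G_*+\sum_{j<j^*}\sum_k\zeta_{jk}\psi_{jk},$$
where $G_*$ is affine and agrees with $\Lambda$ at $0$ and $H_{j^*}$.

We have $\zeta_{jk}=\int u_{jk}\,d\Lambda$ for orthogonal Haar functions with $\int u_{jk}^2=H_j/2$. Hence, by (10), the matrices $\Sigma_{ij}=(\mathrm{Cov}(\zeta_{il},\zeta_{jk}))_{l,k}$ satisfy
$$\|\Sigma_{ij}\|\le2D(H_iH_j)^{1/2}.\tag{11}$$
Define
$$y_j=4\{2(j+1)DH_j\}^{1/2},\qquad\chi_j(x)=\mathrm{sign}(x)(|x|-y_j)_+,$$
$$G_j=\sum_k\chi_j(\zeta_{jk})\psi_{jk},\qquad F=G-\sum_{j<j^*}G_j.$$
The coefficients of $F$ at scale $j$ are bounded by $y_j$. The slope of $F-G_*$ is therefore at most $\sum_jy_j/H_j\le C(D/H)^{1/2}$. By (10), the slope of $G_*$ has variance at most $4D/H$. Moreover, (6) gives
$$(n^2D/H)^2\le8I_n(n/H)^5N^{-2}\le8I_n.$$
Thus the Lipschitz constant of $u\mapsto F(nu)$ on $[0,1]$ is $O_p(I_n^{1/4})$, and it is at most $L$ with probability tending to one.

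*Step 5: the truncation is invisible.* We remove $G_0,G_1,\dots$ in this order. Fix $j$, and for $\lambda\in[0,1]$ let
$$\mathbf x_\lambda=G-\sum_{i<j}G_i-\lambda G_j+\gamma_0(0)^{1/2}Z,$$
restricted to $T$. Then
$$\frac d{d\lambda}E\varphi(\mathbf x_\lambda+\xi)=-\sum_kE\big\{\chi_j(\zeta_{jk})\,\psi_{jk}^\top\nabla\varphi(\mathbf x_\lambda+\xi)\big\}.\tag{12}$$

To bring (12) into the form (8), we use the Gaussian integration by parts of Stein's method, see Nourdin and Peccati (2012). Let $\zeta=\zeta_{jk}$ have variance $\sigma^2>0$ and density $\pi$. (If $\sigma=0$, the term vanishes.) Put
$$\rho(x)=\frac1{\sigma^2\pi(x)}\int_x^\infty\chi_j(y)\pi(y)\,dy.$$
Let $\mathbf y$ be a vector jointly Gaussian with $\zeta$, and let $h$ be Lipschitz. Regressing $\mathbf y$ on $\zeta$ and integrating by parts, we get
$$E\{\chi_j(\zeta)h(\mathbf y)\}=E\{\rho(\zeta)\,\partial h(\mathbf y)\},\tag{13}$$
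where $\partial h$ is the derivative in the direction $\mathrm{Cov}(\mathbf y,\zeta)$. The boundary terms vanish because $\chi_j$ is odd.

For $x\ge0$ we have $0\le\chi_j(x)\le x\,1_{\{x>y_j\}}$. Hence $0\le\rho(x)\le\pi(|x|\vee y_j)/\pi(x)\le1$ for all $x$. By (11), $y_j/\sigma\ge4(j+1)^{1/2}$, so that
$$E\rho(\zeta)^2\le\int\pi(|x|\vee y_j)\,dx\le Ce^{-y_j^2/(4\sigma^2)}\le Ce^{-4(j+1)}.\tag{14}$$

Apply (13) to each term of (12), with $\mathbf y$ the values of $\Lambda$ at the multiples of $H$. Up to its sign, (12) becomes the expectation in (8), with
$$\mathbf M=\Psi_j\,\mathrm{diag}\{\rho(\zeta_{jk})\}_k\,\mathbf B^\top,\qquad\mathbf B=\Omega_j-\sum_{i\le j}\lambda_i\,\Psi_i\,\mathrm{diag}\{\chi_i'(\zeta_{il})\}_l\,\Sigma_{ij}.$$
Here $\lambda_i=1$ for $i<j$ and $\lambda_j=\lambda$. The matrices are $\Psi_j=(\psi_{jk}(t))_{t,k}$ and $\Omega_j=(\mathrm{Cov}(G(t),\zeta_{jk}))_{t,k}$, with $t\in T$.

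The tents of one scale do not overlap, so (7) gives $\|\Psi_i\|\le C(pH_i)^{1/2}$. With (11), the sum in $\mathbf B$ has norm at most $CDp^{1/2}H_j^{3/2}$.

To bound $\Omega_j$, note that $\zeta_{jk}$ is a second difference, so that
$$\mathrm{Cov}(\Lambda(x),\zeta_{jk})=-\frac{H_j}2\int\psi_{jk}(x+y)\,\nu(dy).$$
For a vector $\beta$, put $\psi_\beta=\sum_k\beta_k\psi_{jk}$. Then
$$\Omega_j\beta=-\frac{H_j}2\int\Pi\{\psi_\beta(\cdot+y)\}\,\nu(dy).$$
The square of $\Pi\{\psi_\beta(\cdot+y)\}(t)$ is at most the sum of the $\beta_k^2$ for which $t+y$ is within distance $H$ of the support of $\psi_{jk}$. By (7), each $k$ occurs for at most $CpH_j$ dates $t\in T$. Minkowski's inequality then gives $\|\Omega_j\|\le CDp^{1/2}H_j^{3/2}$.

Combining these bounds with (14) and (6), we obtain
$$E\|\mathbf M\|_F\le CDpH_j^2K_j^{1/2}e^{-2(j+1)}\le CI_n^{1/2}\,2^{3j/2}e^{-2j}.$$
This is summable in $j$. By (8), replacing $G$ by $F$ costs at most $CI_n^{1/2}$ in total variation.

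The function $F$ is independent of the calendar, the innovations and $Z$. Given $F$, and outside an event of vanishing probability, the final model is one of the null models in the statement. The result follows. ∎

### Proof of Proposition 3.2

In Step 3 above, omit the term $\gamma_0(0)^{1/2}Z$. This adds at most $|T|^{1/2}V(H)=o_p(1)$ to $\|\Delta\|_F$. Also, $F(0)=\Lambda(0)$ has variance at most $\gamma(0)$. Hence the law under $(v,X)$ is within $o(1)$ of a mixture of null laws with the same innovations and with log-variance functions $\log v+f_n$, where $f_n\to0$ in probability in Lip.

For $\epsilon>0$, let $\mathcal A_{k,\epsilon}$ be the set of $\log v\in\mathrm{Lip}$ such that $E_{v,0}\phi_n\le\alpha+\epsilon$ for all $n\ge k$. These sets are closed, because translations of $q$ are continuous in $L^1$. Their union over $k$ is Lip. By Baire's theorem, the union $\mathcal O_\epsilon$ of their interiors is open and dense.

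If $\log v\in\mathcal O_\epsilon$, the mixture above gives $\limsup_nE_{v,X}\phi_n\le\alpha+\epsilon$. It remains to intersect the sets $\mathcal O_{1/m}$ over $m\geq1$. ∎

### Proof of Proposition 3.3

(i) Condition on $T$, and consider a group that lies within one interval of the partition. Since the row sums of $W^k$ vanish, we may subtract a constant from $Y$ in each block. We can thus write $Y=f+\xi$, with $\xi$ centered and $|f_t|\le LH/n$. In block $k$, $\|f\|^2\le L^2n_k(H/n)^2$.

The diagonal of $W^k$ vanishes, so the Cauchy–Schwarz inequality gives
$$|E(Q_i\mid T)|\le L^2b\,w_i,\qquad\mathrm{Var}(Q_i\mid T)\le(2M^2+4ML^2b)\,w_i^2.$$
Hence $E(Q_i^2\mid T)\le2(L^2+M)^2(1+b)^2w_i^2$, and
$$P\{|Q_i|>z(1+b)w_i\mid T\}\le2(L^2+M)^2/z^2.\tag{15}$$
At most $J$ groups contain a break. Markov's inequality, applied to the proportion of flagged groups, proves (i).

(ii) We have $z\to\infty$. In the RP case $J=0$, and in the RPV case $R\to\infty$. So the bound in (i) tends to zero. Moreover $b=O_p(1)$, because in the RPV case
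$$Eb^2\le C(H/n)^4(n/H)(pH)^2\le C.$$

We first bound $w_i$ from below. Let $U$ and $U'$ be the dates of $T$ in the first and last thirds of block $k$. By Chernoff's inequality, with probability tending to one, all these sets have between $c_0p\ell/2$ and $2p\ell$ elements.

Take distinct $s,t\in U$ and distinct $s',t'\in U'$. By (3), the off-diagonal entries of $W^k-A$ have the form $x_s+x_t$. Since $V$ is non-decreasing, it follows that
$$W^k_{st}+W^k_{s't'}-W^k_{ss'}-W^k_{tt'}=A_{st}+A_{s't'}-A_{ss'}-A_{tt'}\ge V(\ell)-V(|s-t|)\ge0.$$
Square this inequality, average over $(s',t')$ and sum over $(s,t)$. As $|U|$ and $|U'|$ are comparable, we get
$$\|W^k\|_F^2\ge c\sum_{s,t\in U,\ s<t}\{V(\ell)-V(t-s)\}^2.$$

Let $\Xi_i$ be the sum of the right-hand sums over the $m=\lfloor K/R\rfloor$ blocks of group $i$. The terms $\{V(\ell)-V(h)\}^2$ decrease with $h$. Together with (5), this gives
$$E\Xi_i\ge c_0^2p^2m\ell S(\ell)/2\ge cI_n/R\ge cI_n^{1/2}.$$
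The $a_t$ are independent and $V(\ell)$ is bounded, so
$$\mathrm{Var}\,\Xi_i\le C\,E\Xi_i+m\ell p\,\{2pS(\ell)\}^2.$$
Therefore $\mathrm{Var}\,\Xi_i/(E\Xi_i)^2\le CI_n^{-1/2}+C/(p\ell)\to0$. Thus $w_i\ge cI_n^{1/4}$ with probability tending to one, and $z(1+b)/w_i\to0$ in probability. Both statements are uniform in $i$.

Now consider a group without a break, and let $Q_i^0$ be the value of $Q_i$ when $X$ is set to zero. The matrix $\mathrm{Cov}(X)-A$ has entries of the form $x_s+x_t$. Hence $\mathrm{tr}\{W^k\mathrm{Cov}(X)\}=\|W^k\|_F^2$, and
$$E(Q_i\mid T,\xi)=Q_i^0+w_i^2.$$
By (15), this is at least $w_i^2/2$ with probability tending to one.

Given $(T,\xi)$, $Q_i$ is a polynomial of degree at most two in a Gaussian vector. For such a polynomial $Q\neq0$, Theorem 8 of Carbery and Wright (2001) states that
$$P\{|Q|\le\epsilon(EQ^2)^{1/2}\}\le C\epsilon^{1/2},$$
with an absolute constant $C$. Taking $\epsilon=2z(1+b)/w_i$ shows that the group is flagged with probability tending to one. The expected proportion of unflagged groups is thus at most $J/R+o(1)$. Markov's inequality completes the proof. ∎

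### Proof of Proposition 4.1

We use the gamma–beta construction of Shephard (1994), with a shape parameter chosen to remove the drift.

For $\beta\sim\mathrm{Beta}(m,1/2)$, the quantity $-E\log\beta$ decreases continuously from $\infty$ to $0$ as $m$ increases, and it equals $1/(2m)+O(m^{-2})$. Choose $m$ so that $E\log\beta=\log(1-\theta)$. Then $2m\theta=1+O(\theta)$.

Let the $\beta_t$ be iid with this law. Let $\omega_1$ be gamma with shape $m$ and rate $(1-\theta)/(2\theta)$. All these variables are independent of each other and of $(\eta_t,a_t)_t$. Set
$$\omega_{t+1}=\omega_t\beta_t/(1-\theta),\qquad y_t=\omega_t^{-1/2}\eta_t.$$

Suppose that, given $y_1,\dots,y_{t-1}$, the variable $\omega_t$ is gamma with shape $m$ and rate $b_t$. After observing $y_t$, its shape is $m+1/2$ and its rate is $b_t+y_t^2/2$. Multiplication by $\beta_t$ restores the shape $m$. Hence $\omega_{t+1}$ is conditionally gamma with shape $m$ and rate
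$$b_{t+1}=(1-\theta)(b_t+y_t^2/2).$$
With $h_t^2=2\theta b_t/(1-\theta)$, this recursion reads $h_{t+1}^2=(1-\theta)h_t^2+\theta y_t^2$, with $h_1=1$. Moreover, the $y_t/h_t$ are iid. Their law is Student with $2m$ degrees of freedom, scaled by $\{(1-\theta)/(2m\theta)\}^{1/2}=1+O(\theta)$. So $(y_t)$ follows exactly the IGARCH recursion in (4), with these innovations in place of the normal ones.

The logarithm of the ratio of the Student density to the normal density is
$$(x^4-2x^2-1)/(8m)+O\{(1+x^6)/m^2\},$$
uniformly in $x$. The first term has mean zero under the normal law, so the Kullback–Leibler divergence is $O(\theta^2)$. The change of scale also has squared Hellinger distance $O(\theta^2)$. The laws of $(y_t)_{t\le n}$ and of the Gaussian IGARCH sequence are therefore within $C(n\theta^2)^{1/2}\to0$ in total variation.

The log-volatility $-\frac12\log\omega_t$ is an independent initial level plus a centered random walk, and it is independent of $(\eta_t,a_t)_t$. For $u<1$,
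$$E\beta^{-um}=\frac{\mathrm B(m(1-u),1/2)}{\mathrm B(m,1/2)}\to(1-u)^{-1/2}.$$
Hence the steps of the walk have variance $\varsigma^2\sim\theta^2/2$. After division by $\theta$, they have a uniformly bounded exponential moment.

We apply the following theorem of Sakhanenko (1984). Let $x_1,\dots,x_n$ be independent and centered, with $\lambda E(|x_j|^3e^{\lambda|x_j|})\le Ex_j^2$ for some $\lambda>0$. Then they can be coupled with independent centered Gaussian variables of the same variances, so that the maximal difference $\Delta$ of the partial sums satisfies
$$Ee^{c\lambda\Delta}\le1+\lambda\Big(\sum_jEx_j^2\Big)^{1/2},$$
with an absolute constant $c$.

The steps divided by $\theta$ satisfy this condition with a fixed $\lambda$. Our walk can thus be coupled with a Gaussian walk $X$ of covariance $\varsigma^2\min(s,t)$, with a uniform error $O_p(\theta\log n)$. Given the two paths, the initial level and the calendar, the squared Hellinger distance between the two laws of the returns is $O_p(N\theta^2\log^2n)=o_p(1)$.

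Consequently, the law of the returns under (4) is within $o(1)$ in total variation of a mixture of models (1). In these models $\gamma=0$, and $v$ is multiplied by the constant $\omega_1^{-1/2}$. The null classes are invariant under such a multiplication, and so is the test. Propositions 3.1 and 3.3 therefore apply, with $I_n\asymp np^2H^3\theta^4$. This is of order $n^2N^2\theta^4$ in the RP case and $n^2N^{4/5}\theta^4$ in the RPV case, which gives the stated boundaries. ∎
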